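# Skipped Support Sizes in ℓ₀-Regularized Logistic Regression: Gaps in the Exact Path for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Dedieu, Hazimeh and Mazumder observed that $\ell_0$-penalized classification can skip support sizes as the penalty varies. We show how much is missed even by an exact solver that tries every penalty. Consider $\ell_0$-penalized logistic regression with $n$ samples and $p$ independent standard Gaussian features. Let $L=\log(p/n)$ be large, with $n\ge L^4$. Suppose that the ridge parameter and the squared norm of the true coefficient vector are at most small multiples of $L^{-3}$. With high probability, no global minimizer has a support size between $CnL^{-5/2}$ and $(1-CL^{-1}\log L)\,n\log 2/L$. The path therefore misses almost every size below the point where the training loss nearly vanishes. Both ends of this gap are attained, the lower one up to a constant factor. The jump occurs at the penalty $(L+2\log L+O(1))/n$.

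A second result covers signals with $k$ equal nonzero coefficients and any fixed norm. If $p\ge n\ge Ck^2\log p$ and the ridge parameter is at most $1/(Ck)$, the path skips all of the sizes $1,\dots,k-1$ with high probability.

**Keywords:** sparse classification, $\ell_0$ regularization, regularization path, minimal penalty, second moment method

## 1. Introduction

We consider binary classification with samples $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$, and the estimator

$$
\min_{\beta\in\mathbb R^p}\; G(\beta)+\lambda_0\|\beta\|_0,\qquad G(\beta)=\frac1n\sum_{i=1}^n f(y_i\langle x_i,\beta\rangle)+\lambda_2\|\beta\|_2^2, \tag{1}
$$

where $f(a)=\log(1+e^{-a})$ is the logistic loss. Dedieu, Hazimeh and Mazumder (2021) develop coordinate descent, local search and an exact mixed integer algorithm for this problem. In their Section 2.3 they point out that varying $\lambda_0$ need not produce every support size. They propose to solve (1) along a path and then fill in the missing sizes by iterative hard thresholding, which carries no certificate of global optimality.

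How much of this second stage could be removed by a better solver for (1), or by a finer grid of penalties? We answer this question in their Gaussian data model with independent features and a small ridge term. In two regimes, almost none of it can be removed, because the missing sizes are not the sizes of global minimizers for any $\lambda_0$.

**Related Work and Contributions:** Three lines of work are close to ours.

**Regularization paths:** The sizes produced by an $\ell_0$ penalty lie on the lower convex envelope of the best-subset loss. Soussen et al. (2015) and Nikolova (2016) develop this description for least squares. Essafri, Calatroni and Soubies (2026) give path-following methods that also apply to logistic regression. These works explain why a size can be skipped. We know of no earlier result that determines which sizes are skipped in a random classification model.

**Minimal penalties:** Birgé and Massart (2007) showed that, in Gaussian model selection, the selected dimension becomes very large when the penalty falls below a minimal level. Arlot (2019) surveys this "dimension jump". For sparse logistic regression, Abramovich and Grinshtein (2019) obtain risk bounds from penalties of order $j\log(ep/j)$ at size $j$, with a sufficiently large multiplier. We locate a jump to within an additive constant in $n\lambda_0$, and we show that no penalty produces an intermediate model.

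**Random sparse problems:** Cover (1965) counted the linearly separable labelings of a fixed set of features. Gamarnik and Zadik (2017) used the second moment method to find the optimal residual in sparse regression with binary coefficients. Niles-Weed and Zadik (2021) proved an all-or-nothing transition for the planted sparse perceptron at $n\sim k\log_2(p/k)$. Our second moment calculation follows this line of work and has the same first-order threshold. First-order information cannot decide our question, however, because the gap is created by terms of order $\log\log(p/n)$ per variable.

**Our Contributions:** Write $L=\log(p/n)$.

- For weak signals and large $L$ (Assumption 1), the exact path contains only an $O(L^{-1}\log L)$ fraction of the sizes up to $n\log2/L$. The last size before the gap has the exact order $nL^{-5/2}$, and the critical penalty satisfies $n\lambda_0=L+2\log L+O(1)$ (Theorem 1).
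- For signals with $k$ equal nonzero coefficients and any fixed norm, the exact path skips almost all sizes below $k$ when $p\ge n\gg k\log p$ and the ridge parameter is small (Theorem 2).

Both results concern global minimizers. Local minimizers, such as those found by coordinate descent, may have other sizes.

### 1.1 Preliminaries and Notation

Let $\sigma(a)=1/(1+e^{-a})$. Throughout, the samples are independent and

$$
x_i\sim N(0,I_p),\qquad \mathbb P(y_i=1\mid x_i)=\sigma(\langle x_i,\beta^\circ\rangle). \tag{2}
$$

The matrix $X$ has rows $x_i^\top$ and columns $X_l$, and $X_S$ is its restriction to the columns in $S\subseteq[p]$. We fix $\lambda_2>0$, so minimizers exist, and we write $\lambda=n\lambda_0$.

Let $\hat\beta_S$ be the unique minimizer of $G$ among vectors that vanish outside $S$. Define the *loss* and the *gain* of $S$ by

$$
V_S=nG(\hat\beta_S),\qquad W_S=n\log 2-V_S .
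$$

If a solution of (1) has support $S$, then it equals $\hat\beta_S$, and $S$ maximizes $W_S-\lambda|S|$ over all subsets of $[p]$. We call such an $S$ *optimal at $\lambda$*. The log-likelihood ratio against uniform labels is

$$
\Lambda(\beta)=\sum_{i=1}^n\log\big(2\sigma(y_i\langle x_i,\beta\rangle)\big).
$$

Thus $W_S=\Lambda(\hat\beta_S)-n\lambda_2\|\hat\beta_S\|_2^2\le\Lambda(\hat\beta_S)$. Unnumbered constants $c,C>0$ may change from line to line.

## 2. Skipped Sizes Under a Weak Signal

### 2.1 Assumptions

**Assumption 1.** For a large universal constant $C$ and a small universal constant $c$,

$$
L=\log(p/n)\ge C,\qquad n\ge L^4,\qquad 0<\lambda_2\le L^{-3},\qquad \|\beta^\circ\|_2^2\le cL^{-3}.
$$

The assumption allows $p$ to be a large multiple of $n$, a power of $n$, or superpolynomial in $n$. It allows an arbitrarily small ridge term and includes pure noise. It also includes $k$-sparse signals whose nonzero entries are far above the noise level $\sqrt{\log p/n}$, provided that $k\ll n/(L^3\log p)$.

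### 2.2 Main Result

Put $\lambda_*=L+2\log L$.

**Theorem 1.** *Under Assumption 1, there are universal constants $c,C>0$ such that the following holds with probability at least $1-\exp(-cn/L^3)$.*

1. *For every $\lambda_0>0$, every global minimizer $\hat\beta$ of (1) satisfies one of*

$$
\|\hat\beta\|_0\le \frac{Cn}{L^{5/2}}\quad\text{and}\quad G(\hat\beta)\ge\log2-\frac{C}{L^{3/2}}, \tag{3}
$$

$$
\|\hat\beta\|_0\ge\Big(1-\frac{C\log L}{L}\Big)\frac{n\log 2}{L}\quad\text{and}\quad G(\hat\beta)\le\frac{C\log L}{L}. \tag{4}
$$

2. *Alternative (3) holds when $n\lambda_0\ge\lambda_*+C$. Alternative (4) holds when $n\lambda_0\le\lambda_*-C$.*

3. *For some $\lambda_0$, the minimizers satisfy (3) and $\|\hat\beta\|_0\ge cnL^{-5/2}$. For some other $\lambda_0$, they satisfy (4) and $\|\hat\beta\|_0\le n\log2/L$.*

So each exact solution either barely improves on the zero vector or fits the training data almost perfectly. Part 3 shows that the exponent $5/2$ and the leading term $n\log 2/L$ cannot be improved.

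The proof is in Appendix A. At a high level, the logistic likelihood is a probability distribution on labelings, and this limits the gain to about $L$ per variable at all of the relevant sizes. The second-order terms decide the shape of the path. A small model with $j$ variables gains about $\log(p/j)-\frac12\log L$ per variable. A model that separates the data gains about $L+2\log L$ per variable, because its coefficients can be tuned finely. The two rates agree at $j\asymp nL^{-5/2}$, and we show that no size between these two scales is optimal.

The next four propositions make this precise. They assume that Assumption 1 holds with $\beta^\circ=0$. We write

$$
J=n/L,\qquad J_0=n/L^{5/2},
$$

and "w.h.p." means with probability at least $1-\exp(-cn/L^3)$.

**Proposition 1 (a nearly interpolating model).** *There is a constant $C_0$ such that, with $\lambda_-=\lambda_*-C_0$, w.h.p. some $S$ satisfies $W_S-\lambda_-|S|\ge J$.*

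**Proposition 2 (models with a large gain).** *There are constants $C_2,K$ such that w.h.p.:*

1. *every $S$ satisfies $W_S\le\lambda_-|S|+C_2J$;*
2. *no $S$ satisfies both $W_S\ge\max\{\lambda_-|S|,\,n/300\}$ and $V_S\ge KJ\log L$.*

**Proposition 3 (models with a small gain).** *W.h.p., every $S$ that is optimal at some $\lambda\ge\lambda_-$ and has $W_S\le n/300$ satisfies*

$$
|S|\le CJ_0,\qquad W_S-\lambda_-|S|\le CJ_0 .
$$

*For each fixed $\epsilon>0$ there is also $c_\epsilon>0$ such that, w.h.p., every such $S$ with $|S|\le c_\epsilon J_0$ satisfies $W_S-\lambda_-|S|\le\epsilon J_0$.*

**Proposition 4 (a good small model).** *For each fixed $C'\ge0$ there is $\epsilon>0$ such that w.h.p. some $S$ satisfies $W_S-(\lambda_*+C')|S|\ge2\epsilon J_0$.*

A plain union bound is too weak for Proposition 3. We also use the lower bound on nonzero coefficients from Theorem 1 of Dedieu et al. (2021). It forces the coefficients of an optimal small model to have almost equal magnitudes, and rotation invariance shows that this is unlikely.

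## 3. Skipped Sizes Below the True Sparsity

For stronger signals, a different mechanism removes the sizes below the true one. We use the coefficient vector from Section 5.1 of Dedieu et al. (2021): $\beta^\circ$ has $k$ entries equal to $s>0$ and is zero elsewhere.

**Theorem 2.** *Let $r=s\sqrt k$ and $p\ge n$. There is a constant $C_r$, depending only on $r$, such that the following holds with probability at least $1-2/p$. For no $\lambda_0>0$ does a global minimizer of (1) have a support size $j$ with*

$$
1\le j\le k\Big(1-C_r\Big(\frac{k\log p}{n}+\lambda_2\Big)\Big). \tag{5}
$$

*In particular, all of the sizes $1,\dots,k-1$ are skipped if $n\ge2C_rk^2\log p$ and $\lambda_2\le1/(2C_rk)$.*

The proof uses the standard fact that mutual information is supermodular in independent features. Each true feature becomes more useful as the others enter the model, so a penalty that admits some of them favors admitting more.

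## 4. Conclusion

In the regimes above, the penalized formulation cannot supply most support sizes, however accurately it is solved. A method that needs optimal models of those sizes has to treat the cardinality constraint directly.

We have not optimized the constants, so Theorem 1 gives no numerical prediction at moderate values of $p/n$. We do not know whether the error term $\log L/L$ in (4), or the bounds on $\lambda_2$ and $\|\beta^\circ\|_2$ in Assumption 1, are best possible. The sizes above $k$ under a strong signal, correlated features, and the hinge loss are not covered.

## Appendix A. Proofs and Technical Details

In Sections A.2–A.6, $L$ is taken sufficiently large after all constants have been chosen. In particular, $L\le\lambda_-\le2L$. Since $n/L^3\ge n^{1/4}$, factors polynomial in $n$ can be absorbed into "w.h.p." We use Gaussian concentration and standard tail bounds as in Vershynin (2018).

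### A.1 Three useful lemmas

Part (a) of the first lemma bounds the normalizing sum of Shtarkov (1987) by counting the cells of a hyperplane arrangement. Part (b) is the Gaussian variational argument of Kakade and Ng (2005). We claim no novelty for either.

**Lemma 1.** *Fix $X$ and a set $S$ of size $1\le j\le n$. Let $\beta$ range over $\mathbb R^S$, put $\pi_\beta(y)=\prod_i\sigma(y_i\langle x_i,\beta\rangle)$, and let $Z\sim N(0,I_S)$.*

*(a) For every distribution $Q$ on $\{-1,1\}^n$ and every real $t$,*

$$
Q\{y:\sup_\beta\pi_\beta(y)\ge e^tQ(y)\}\le e^{-t}(en/j)^j .
$$

*In particular, for uniform labels, $\mathbb P(W_S\ge t\mid X)\le e^{-t}(en/j)^j$.*

*(b) For uniform labels and $R,\tau>0$, the probability that some $\beta$ with $\|\beta\|_2\le R$ satisfies $\mathbb E_Z\Lambda(\beta+\tau Z)\ge t$ is at most*

$$
e^{-t}\big(1+R^2/(j\tau^2)\big)^{j/2}.
$$

*(c) With $M=\max_i\|x_{i,S}\|_2^2$,*

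$$
\Lambda(\beta)-\mathbb E_Z\Lambda(\beta+\tau Z)\le\min\Big\{\frac{\tau^2}{8}\|X_S\|_F^2,\ \big(e^{\tau^2M/2}-1\big)nG(\beta)\Big\}.
$$

**Proof.** (a) Let $U$ have $n$ independent standard logistic entries. Then $\pi_\beta(y)=\mathbb P(\operatorname{sign}(X_S\beta+U)=y)$. Hence $\sup_\beta\pi_\beta(y)$ is at most the probability that $y$ is the sign pattern of a cell in an arrangement of $n$ affine hyperplanes in $\mathbb R^j$. Such an arrangement has at most $\sum_{i\le j}\binom ni\le(en/j)^j$ cells. Therefore $\sum_y\sup_\beta\pi_\beta(y)\le(en/j)^j$, and the claim follows by summing $Q(y)$ over the event.

(b) Let $\nu=N(0,(\tau^2+R^2/j)I_S)$ and $\mathcal Z=\int e^{\Lambda}\,d\nu$. The mean of $\mathcal Z$ over the labels is $1$. For $\rho=N(\beta,\tau^2I_S)$ with $\|\beta\|_2\le R$, Jensen's inequality gives

$$
\log\mathcal Z\ge\int\Lambda\,d\rho-\mathrm{KL}(\rho\,\|\,\nu),\qquad \mathrm{KL}(\rho\,\|\,\nu)\le\frac j2\log\Big(1+\frac{R^2}{j\tau^2}\Big).
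$$

Now apply Markov's inequality to $\mathcal Z$.

(c) For a standard normal $z$, the function $u(t)=\mathbb Ef(a+\sqrt t\,z)$ satisfies $u'(t)=\frac12\mathbb Ef''(a+\sqrt t\,z)$. Since $f''\le\min\{1/4,f\}$, we get $u(t)\le f(a)+t/8$ and $u(t)\le e^{t/2}f(a)$. Take $t=\tau^2\|x_{i,S}\|_2^2$ and sum over $i$. ∎

Let $H(a)=f(a)+a\sigma(-a)$ be the binary entropy of $\sigma(a)$. It is even, integrable and decreasing in $|a|$. Let $\phi(a)=2\tanh(a/2)$, applied entrywise to vectors.

**Lemma 2.** *(a) For every $S$, we have $\sum_iH(\langle x_i,\hat\beta_S\rangle)\ge V_S$ and $\|\phi(X\hat\beta_S)\|_2^2\le8W_S$.*

*(b) If $S$ is optimal at $\lambda$ and $l\in S$, then $\hat\beta_{S,l}^2\,(\|X_l\|_2^2+8n\lambda_2)\ge8\lambda$.*

**Proof.** (a) Put $a_i=y_i\langle x_i,\hat\beta_S\rangle$. Stationarity along the ray through $\hat\beta_S$ gives $\sum_ia_i\sigma(-a_i)=2n\lambda_2\|\hat\beta_S\|_2^2$. Thus $\sum_iH(a_i)=V_S+n\lambda_2\|\hat\beta_S\|_2^2\ge V_S$. Pinsker's inequality gives $\log2-H(a)\ge\phi(a)^2/8$, which proves the second claim.

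(b) The $l$th partial derivative of $G$ vanishes at $\hat\beta_S$, and $f''\le1/4$. Setting coordinate $l$ to zero therefore increases $nG$ by at most $\hat\beta_{S,l}^2(\|X_l\|_2^2/8+n\lambda_2)$. By optimality, this increase is at least $\lambda$. ∎

**Lemma 3.** *(a) Let $F:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz, let $\mu$ be its standard Gaussian mean, and let $|S|=j$. With probability at least $1-4e^{-t^2}$,*

$$
\sup_{\|\omega\|_2=1}|F(X_S\omega)-\mu|\le C(\sqrt j+t).
$$

*(b) If $\omega$ is uniform on the unit sphere of $\mathbb R^j$ and $\eta>0$, then*

$$
\mathbb P\Big(\min_l\omega_l^2\ge\frac1{j(1+\eta)}\Big)\le C^j\eta^{j-1}.
$$

**Proof.** (a) This argument is due to Schechtman (2006). For unit vectors $\omega,\omega'$, the vectors $u=(\omega+\omega')/2$ and $v=(\omega-\omega')/2$ are orthogonal. Given $X_Su$, the two variables $F(X_Su\pm X_Sv)$ have the same mean, and each is sub-Gaussian with parameter $\|v\|_2$. The process therefore has sub-Gaussian increments. Apply Dudley's tail bound on the sphere (Vershynin, 2018, Theorem 8.1.6), together with Gaussian concentration at one fixed $\omega$.

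(b) We may assume $\eta\le1$ and $j\ge2$. The vector $(\omega_l^2)$ has the Dirichlet density $\Gamma(j/2)\pi^{-j/2}\prod_lt_l^{-1/2}$. The event is a simplex of volume at most $\eta^{j-1}/(j-1)!$, on which $\prod_lt_l^{-1/2}\le(2j)^{j/2}$. Stirling's formula completes the proof. ∎

### A.2 Proof of Proposition 1

Let $A$ be the matrix with rows $A_i=y_ix_i^\top$. Its entries are independent standard normal. For a constant $C_1$ chosen below, put

$$
j=\Big\lceil\frac{n\log2}{\lambda_*-C_1}\Big\rceil,\qquad B=\lfloor p/j\rfloor .
$$

Then

$$
J/2\le j\le J,\qquad \log B\ge L,\qquad j\log(BL)\le2n,\qquad 2^n\le(BL)^je^{-(C_1-1)j}. \tag{6}
$$

**Step 1: A random sparse vector.** Fix $j$ disjoint blocks of $B$ columns. Independently in each block, choose a uniform column and give it a weight that is uniform on $[1,1+\eta]$, where $\eta$ is a small constant. Let $\theta$ be the resulting vector and put $\omega=\theta/\|\theta\|_2$.

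Let $\theta',\omega'$ be an independent copy. The number $m$ of shared columns is binomial with parameters $j$ and $1/B$. Put $t=m/j$ and $q=\langle\omega,\omega'\rangle$. If $(1+\eta)^2\le2$, then

$$
0\le q\le(1+\eta)^2t,\qquad\|\omega-\omega'\|_2^2\ge1-t. \tag{7}
$$

The Gaussian orthant formula gives

$$
\mathbb P(A\omega\ge0,\,A\omega'\ge0\mid\omega,\omega')=4^{-n}\psi(q)^n,\qquad\psi(q)=1+\frac2\pi\arcsin q .
$$

We claim that

$$
\mathbb E\,\psi(q)^n\le1+e^{n/L^3}. \tag{8}
$$

Set $t_0=1-1/(16\pi^2)$. We treat $t\le t_0$ and $t>t_0$ separately.

**Step 2: Small overlaps.** The function $2^q-\psi(q)$ vanishes at $0$ and $1$. Its derivative has the sign of

$$
\log\big(\tfrac\pi2\log2\big)+q\log2+\tfrac12\log(1-q^2).
$$

This expression is concave, positive at $0$, and tends to $-\infty$ at $1$. Hence $\psi(q)<2^q$ on $(0,1)$. Also $\psi'(0)=2/\pi<\log2$. By compactness, there is $c_1\in(0,1/3)$ such that

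$$
\log\psi(q)\le(1-3c_1)\,q\log2\qquad\text{for }0\le q\le(1+t_0)/2 .
$$

Choose $\eta>0$ with $(1+\eta)^2\le\min\{1+c_1,(1+t_0)/(2t_0)\}$. For $t\le t_0$, (6) and (7) give

$$
n\log\psi(q)\le(1-2c_1)\,m\log(BL)\le(1-c_1)\,m\log B .
$$

These overlaps contribute at most $\mathbb EB^{(1-c_1)m}\le\exp(jB^{-c_1})\le e^{n/L^3}$ to (8).

**Step 3: Large overlaps.** Fix $m>t_0j$. This value has probability at most $2^jB^{-m}$. Moreover,

$$
\psi(q)^n=2^n\Big(1-\frac{\arccos q}{\pi}\Big)^n\le2^ne^{-n\|\omega-\omega'\|_2/\pi}.
$$

By (6) and (7), its contribution to (8) is at most

$$
\big(2e^{1-C_1}\big)^j\cdot(BL)^{j-m}e^{-n\sqrt{1-t}/(2\pi)}\cdot L^m\,\mathbb E\big[e^{-n\|\omega-\omega'\|_2/(2\pi)}\mid m\big].
$$

The middle factor is at most $1$, because $(BL)^{j-m}\le e^{2n(1-t)}$ and $t>t_0$.

To bound the last factor, condition on the chosen columns and on $\theta'$. Let $D$ be the distance from the shared part of $\theta$ to the line spanned by the shared part of $\theta'$. Then $\|\omega-\omega'\|_2\ge D/(2\sqrt j)$. The shared part of $\theta$ is uniform on an $m$-dimensional cube of diameter $\eta\sqrt m$. With $\alpha=n/(4\pi\sqrt j)$,

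$$
\mathbb Ee^{-\alpha D}\le\eta^{1-m}\sqrt m\int_{\mathbb R^{m-1}}e^{-\alpha\|z\|_2}\,dz\le\eta^{1-m}\sqrt m\Big(\frac{C\sqrt m}{\alpha}\Big)^{m-1}\le C^jL^{1-m}.
$$

The large overlaps therefore contribute at most $jL(Ce^{-C_1})^j$ in total, with $C$ independent of $C_1$. Since $L\le j$, this is at most $1$ for a large constant $C_1$. This proves (8).

**Step 4: From positive probability to high probability.** Given $\omega$ and $A\omega\ge0$, the entries of $A\omega$ are half-normal, so $\mathbb Ef(LA_i\omega)\le1/L$. Define

$$
Y=\mathbb P_\omega\Big(A\omega\ge0,\ \sum_if(LA_i\omega)\le2J\Big).
$$

Markov's inequality gives $\mathbb EY\ge2^{-n-1}$, and (8) gives $\mathbb EY^2\le4^{-n}(1+e^{n/L^3})$. Hence $\mathbb P(Y>0)\ge\frac18e^{-n/L^3}$.

Now consider

$$
F(A)=\min\Big\{\Big(\sum_if(A_i\beta)\Big)^{1/2}:\|\beta\|_0\le j,\ \|\beta\|_2\le L\Big\}.
$$

Since $|f'|\le\min\{1,f\}$, the function $\sqrt f$ is $\frac12$-Lipschitz. So $F$ is $\frac L2$-Lipschitz, and each tail of $F-\mathbb EF$ at distance $u$ is at most $e^{-2u^2/L^2}$.

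The event $Y>0$ implies $F\le\sqrt{2J}$. The lower tail bound then forces $\mathbb EF\le\sqrt{2J}+\sqrt J$. The upper tail bound gives $F^2\le12J$ w.h.p. The ridge term adds at most $n\lambda_2L^2\le J$, so w.h.p. some $S$ with $|S|\le j$ has $V_S\le13J$.

Take $C_0=C_1+30$. Since $(\lambda_*-C_1)j\le n\log2+\lambda_*$,

$$
W_S-\lambda_-|S|\ge30j-13J-\lambda_*\ge J. \qquad\blacksquare
$$

### A.3 Proof of Proposition 2

Since $pe^{-\lambda_-}=e^{C_0}n/L^2$, there is a constant $C_3$ such that, for all $1\le j\le n$,

$$
\binom pj\Big(\frac{en}j\Big)^je^{-\lambda_-j}\le\Big(\frac{e^{2+C_0}J^2}{j^2}\Big)^j\le e^{C_3J}. \tag{9}
$$

Lemma 1(a) and a union bound prove Part 1 with $C_2=C_3+1$. Sizes above $n$ satisfy it trivially.

For Part 2, the condition $W_S\ge\lambda_-|S|$ forces $|S|\le J$. Part 1 and $W_S\ge n/300$ force $|S|\ge J/700$. Fix $S$ with size $j$ in this range.

**Step 1: A regularity event for the design.** For a large constant $C_4$, with probability at least $1-e^{-(C_3+1)J}$, both of the following hold:

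$$
\max_i\|x_{i,S}\|_2^2\le C_4J,\qquad\sum_iH(\langle x_i,\beta\rangle)\le\frac{Cn}{\|\beta\|_2}+C_4J\log L\quad\text{for all }\beta\in\mathbb R^S\setminus\{0\}. \tag{10}
$$

The first bound is a chi-squared tail bound. For the second, we use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, it implies that, with probability at least $1-e^{-u}$, every set $E$ in the class satisfies

$$
\#\{i:x_i\in E\}\le2n\,\mathbb P(E)+4\big(\log(4\mathbb S(2n))+u\big).
$$

For slabs in $\mathbb R^j$ we have $\mathbb S(2n)\le(2en/(j+1))^{2(j+1)}$, so $\log\mathbb S(2n)\le CJ\log L$. Take $u=(C_3+2)J$. The sets $\{x:H(\langle x,\beta\rangle)>h\}$ are slabs. Integrating over $h\in(0,\log2)$ and using $\mathbb EH(\langle x,\beta\rangle)\le C/\|\beta\|_2$ gives (10).

The event (10) depends only on $X$. By Lemma 1(a) and (9), the probability that some such $S$ violates (10) and has $W_S\ge\lambda_-|S|$ is at most $ne^{-J}$.

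**Step 2: The bound for a regular design.** Suppose that (10) holds, and put $K=2C_4$. If $V_S\ge KJ\log L$, then Lemma 2(a) gives $\|\hat\beta_S\|_2\le Cn/V_S$.

Consider the event that $V_S\ge KJ\log L$, $V_S\in[v,v+1)$ and $W_S\ge\lambda_-j$, where $v$ is an integer. Take $\tau^2=c/v$ with $c$ small. By the second bound in Lemma 1(c), smoothing decreases $\Lambda(\hat\beta_S)$ by at most $2cC_4J\le j$. Lemma 1(b) bounds the conditional probability of the event by

$$
e^{-\lambda_-j+j}\Big(1+\frac{Cn^2}{vj}\Big)^{j/2}\le e^{-\lambda_-j}\Big(\frac{en}j\Big)^j\Big(\frac C{\log L}\Big)^{j/2}.
$$

By (9), the sum over $S$, $j$ and $v$ is at most $n^2e^{C_3J}(C/\log L)^{J/1400}\le e^{-J}$. ∎

### A.4 Proof of Proposition 3

A chi-squared tail bound shows that w.h.p. $\max_l\|X_l\|_2^2\le n(1+1/L)$. On this event, by Lemma 2(b), every nonempty $S$ that is optimal at some $\lambda\ge\lambda_-$ satisfies, with $j=|S|$,

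$$
W_S\ge\lambda_-j,\qquad\|X_S\|_F^2\le2nj,\qquad\min_{l\in S}\hat\beta_{S,l}^2\ge b^2:=\frac{8\lambda_-}{n(1+2/L)}. \tag{11}
$$

Fix $S$ of size $j\ge1$ and an integer $d\ge0$ with $\lambda_-j+d\le n/300$. Let $E$ be the event that (11) holds and $W_S-\lambda_-j\in[d,d+1)$. Put

$$
\overline W=\lambda_-j+d+1,\qquad\rho^2=32\overline W/n\le1/8,\qquad\xi=1+d/j,\qquad R=\|\hat\beta_S\|_2 .
$$

**Step 1: A precise bound on the norm.** The function $F(z)=\|\phi(\rho z)\|_2/\rho$ is $1$-Lipschitz. Since $\phi(a)^2\ge a^2-a^4/6$, its Gaussian second moment is at least $n(1-\rho^2/2)$. Its variance is at most $1$, so its mean $\mu$ is at least $\sqrt n(1-\rho^2)-1$. Define

$$
\Delta=n^{-1/2}\Big(1+\sup_{\|\omega\|_2=1}|F(X_S\omega)-\mu|\Big).
$$

Since $j\le J$, Lemma 3(a) gives

$$
(\mathbb E\Delta^j)^{1/j}\le C\sqrt{j/n},\qquad\mathbb P(\Delta>1/4)\le e^{-cn}. \tag{12}
$$

The function $\phi$ is odd, increasing, and concave on $[0,\infty)$. On $E$, Lemma 2(a) therefore gives

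$$
\frac{\rho\sqrt n}2=\sqrt{8\overline W}\ge\|\phi(X\hat\beta_S)\|_2\ge\min\{R,\rho\}\,\sqrt n\,(1-\rho^2-\Delta).
$$

If $\Delta\le1/4$, this forces $R<\rho$, and then

$$
R^2\le\frac{8\overline W}n\big(1+5(\rho^2+\Delta)\big).
$$

We have $\overline W/(\lambda_-j)\le1+\xi/L$ and $\rho^2\le96\,\xi Lj/n$. Consequently, on $E\cap\{\Delta\le1/4\}$,

$$
\frac{R^2}{jb^2}\le1+\eta,\qquad\eta:=C\Big(\frac\xi L+\frac{\xi Lj}n+\Delta\Big)\ge\frac1L . \tag{13}
$$

**Step 2: The direction is uniform.** Represent $X_S$ as $\widetilde XO$, where $\widetilde X$ is standard Gaussian and $O$ is a uniform orthogonal matrix, independent of $(\widetilde X,y)$. The quantities $W_S$, $R$, $\Delta$ and $\|X_S\|_F$ do not depend on $O$. Given $(\widetilde X,y)$, the direction $\hat\beta_S/R$ is uniform on the sphere.

By (13) and Lemma 3(b), the last condition in (11) then has conditional probability at most $C^j\eta^{j-1}\le L(C\eta)^j$.

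**Step 3: The gain is unlikely.** Condition on $\widetilde X$, with $\|\widetilde X\|_F^2\le2nj$. Apply Lemma 1(b) with radius $\rho$ and $\tau^2=4/n$, using the first bound in Lemma 1(c). This gives

$$
\mathbb P(W_S\ge\lambda_-j+d,\ R\le\rho\mid\widetilde X)\le e^{-\lambda_-j-d+j}\Big(1+\frac{8\overline W}j\Big)^{j/2}\le e^{-\lambda_-j-d}(C\xi L)^{j/2}.
$$

By (12) and the inequality $2\sqrt{j/n}\le1/L+Lj/n$,

$$
(\mathbb E\eta^j)^{1/j}\le C\xi\Big(\frac1L+\frac{Lj}n\Big).
$$

We combine these bounds with Step 2 and sum over the at most $(ep/j)^j$ sets of size $j$:

$$
\sum_{|S|=j}\mathbb P(E,\ \Delta\le1/4)\le Le^{-d}\Big[C\xi^{3/2}\frac{n}{jL^{3/2}}\Big(\frac1L+\frac{Lj}n\Big)\Big]^j\le Le^{-d/2}\Big[C_5\Big(\frac{J_0}j+\frac1{\sqrt L}\Big)\Big]^j. \tag{14}
$$

The last inequality uses $\xi^{3j/2}\le C^je^{d/2}$.

Since $\Delta$ depends only on $X$, Lemma 1(a), (9) and (12) also give

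$$
\sum_{|S|=j}\mathbb P(E,\ \Delta>1/4)\le e^{C_3J-cn}.
$$

This is negligible after summing over $j$ and $d$.

**Step 4: Summation.** For $j\ge8C_5J_0$, the bracket in (14) is at most $1/4$, so w.h.p. none of these sizes occurs.

For smaller $j$, the $j$th power of the bracket is at most $(2C_5J_0/j)^j\le e^{C_5J_0}$. Hence w.h.p. $d\le4C_5J_0$.

Finally, if $j\le c_\epsilon J_0$ with $c_\epsilon$ small, then $(2C_5J_0/j)^j\le e^{\epsilon J_0/4}$. Summing (14) over $d\ge\epsilon J_0-1$ proves the last claim. The empty set satisfies all three conclusions trivially. ∎

### A.5 Proof of Proposition 4

Let $j=\lceil\kappa J_0\rceil$ for a small constant $\kappa\le1$. Define $h$ by $p\,\mathbb P(z\ge h)=2j$, where $z$ is standard normal. Gaussian tail estimates give $h^2\le4L$ and

$$
\frac{h^2}2\ge\log\frac pj-\frac12\log L-C\ge\lambda_*+\log\frac1\kappa-C,
$$

with $C$ independent of $\kappa$.

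The scores $z_l=n^{-1/2}\sum_iy_ix_{il}$ are independent standard normal. By a binomial tail bound, w.h.p. at least $j$ of them exceed $h$. Let $S$ consist of the first $j$ such indices, and let $\bar z\ge h$ be their average score.

The components of the columns of $X$ orthogonal to $y$ are independent of the scores. Therefore

$$
\|X\mathbf 1_S\|_2^2=j^2\bar z^2+j\chi,
$$

where $\chi$ is chi-squared with $n-1$ degrees of freedom. W.h.p., $\chi\le n(1+1/L)$.

Use the inequality $f(a)\le\log2-a/2+a^2/8$ and optimize over multiples of $\mathbf 1_S$. This gives

$$
W_S\ge\frac{nj\bar z^2}{2(j\bar z^2+\chi+8n\lambda_2)}\ge\frac{jh^2/2}{jh^2/n+1+2/L}\ge j\Big(\frac{h^2}2-C\Big).
$$

Thus $W_S-(\lambda_*+C')j\ge j(\log(1/\kappa)-C-C')\ge j$ for small $\kappa$. Take $\epsilon=\kappa/2$. ∎

### A.6 Proof of Theorem 1

First let $\beta^\circ=0$, and put $\lambda_+=\lambda_-+2C_2+1$. Apply Proposition 4 with $C'=\max\{\lambda_+-\lambda_*,0\}$, and Proposition 3 with the resulting $\epsilon$. We work on the intersection of the events in Propositions 1–4.

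**Penalties $\lambda\ge\lambda_-$.** Let $S$ be optimal at $\lambda$. Comparison with the empty set gives $W_S\ge\lambda|S|\ge\lambda_-|S|$.

If $W_S\le n/300$, Proposition 3 gives $|S|\le CJ_0$ and $W_S\le CLJ_0$. This is (3).

Otherwise, Part 2 of Proposition 2 gives $V_S<KJ\log L$. Part 1 of that proposition then gives

$$
|S|\ge\frac{n\log2-KJ\log L-C_2J}{\lambda_-}\ge\Big(1-\frac{C\log L}L\Big)\frac{n\log2}L .
$$

This is (4).

**Penalties $\lambda\le\lambda_-$.** At $\lambda_-$, Proposition 1 shows that an optimal set $S'$ has $W_{S'}-\lambda_-|S'|\ge J>CJ_0$. By Proposition 3, it must fall in the second case above, so it satisfies (4). Also $|S'|\le n\log2/\lambda_-\le n\log2/L$.

If $S$ is optimal at $\lambda<\lambda_-$, adding the two optimality inequalities gives $|S|\ge|S'|$. Optimality of $S$ then gives $V_S\le V_{S'}$. Hence $S$ also satisfies (4).

**Penalties $\lambda\ge\lambda_+$.** A set satisfying (4) has $|S|\ge J/2$. By Proposition 2, it has $W_S\le\lambda_-|S|+C_2J<\lambda_+|S|$, so it is not optimal. Thus (3) holds.

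At $\lambda_+$, Proposition 4 shows that an optimal set has $W_S-\lambda_-|S|\ge W_S-\lambda_+|S|\ge2\epsilon J_0$. Proposition 3 then forces $|S|>c_\epsilon J_0$. This proves all three parts when $\beta^\circ=0$, with failure probability at most $e^{-c_0n/L^3}$ for a universal $c_0>0$.

**Nonzero signals.** The density of model (2) with respect to the model with $\beta^\circ=0$ is $e^{\Lambda(\beta^\circ)}$. Its second moment under the latter model is

$$
\big(1+\mathbb E\tanh^2(\langle x,\beta^\circ\rangle/2)\big)^n\le e^{n\|\beta^\circ\|_2^2/4}.
$$

By the Cauchy–Schwarz inequality, the failure probability under (2) is at most

$$
\exp\Big(\frac{n\|\beta^\circ\|_2^2}8-\frac{c_0n}{2L^3}\Big).
$$

Assumption 1 completes the proof. ∎

### A.7 Proof of Theorem 2

In this proof, constants may depend on $r$. We may assume that some $j$ satisfies (5), so that $k\log p\le n/C_r$. Let $S^\circ$ be the support of $\beta^\circ$. For $U\subseteq S^\circ$, let $q_U(y\mid x)$ be the conditional probability of the label given $x_U$, and put

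$$
\Lambda_U=\sum_i\log\big(2q_U(y_i\mid x_i)\big).
$$

**Step 1: Fitting adds little to the Bayes predictor.** Let $|T|=j$ and $U=T\cap S^\circ$. Given $X_T$, the labels have law $\prod_iq_U(\cdot\mid x_i)$. Also $\binom pj(en/j)^j\le p^{3j}$. By Lemma 1(a), with probability at least $1-1/p$, every $T$ with $1\le|T|<k$ satisfies

$$
W_T\le\Lambda_{T\cap S^\circ}+5|T|\log p. \tag{15}
$$

**Step 2: Convexity of the information.** Let $(B_t)$ be a standard Brownian motion, and let $y$ be a label with $\mathbb P(y=1\mid B)=\sigma(rB_1)$. Let $I(t)$ be the mutual information between $y$ and $B_t$. Then $\mathbb E\Lambda_U=nI(|U|/k)$.

Split $B_1$ into $2k$ independent increments $\zeta_1,\dots,\zeta_{2k}$ of equal variance. The chain rule shows that $I(\frac{i+1}{2k})-I(\frac i{2k})$ is the mutual information between $\zeta_{i+1}$ and $(y,\zeta_1,\dots,\zeta_i)$. By exchangeability, this is nondecreasing in $i$. So $I$ is convex on this grid.

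The number $\delta=I(1)-2I(1/2)$ is the conditional mutual information between $B_{1/2}$ and $B_1-B_{1/2}$ given $y$. It depends only on $r$. It is positive because $\sigma(r(u+v))$ is not a product of a function of $u$ and a function of $v$.

Convexity gives $tI(1)-I(t)\ge\delta\,t(1-t)$ on the grid, and $I(1)\ge\delta$. For $t=|U|/k\le\theta=j/k$, it follows that

$$
\mathbb E[\theta\Lambda_{S^\circ}-\Lambda_U]\ge n\delta\big(\theta-t+t(1-t)\big)\ge n\delta\,\theta(1-t). \tag{16}
$$

**Step 3: Concentration.** Since $\log\sigma$ is $1$-Lipschitz,

$$
|\log(2q_U)|\le|\langle x_U,\beta^\circ_U\rangle|,\qquad|\log q_{S^\circ}-\log q_U|\le|\langle x_{S^\circ\setminus U},\beta^\circ_{S^\circ\setminus U}\rangle|+C\sqrt{1-t}.
$$

Each summand of $\theta\Lambda_{S^\circ}-\Lambda_U$ therefore has squared sub-Gaussian norm at most $C\min\{\theta,1-t\}\le2C\theta(1-t)$.

By (16) and Hoeffding's inequality, except with probability $e^{-cn\theta(1-\theta)}$,

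$$
\theta\Lambda_{S^\circ}-\Lambda_U>\tfrac\delta2\,n\theta(1-\theta). \tag{17}
$$

Under (5), we have $n\theta(1-\theta)\ge C_r(j\log p+n\theta\lambda_2)$. For large $C_r$, the exceptional probability is thus at most $p^{-3j}$. There are at most $p^j$ sets $U\subseteq S^\circ$ with $|U|\le j$. So (17) holds for all of them, and for all $j$ in (5), with probability at least $1-1/p$.

**Step 4: Comparison with the true support.** We have $W_{S^\circ}\ge\Lambda_{S^\circ}-n\lambda_2r^2$. For large $C_r$, (15) and (17) give $W_T<\theta W_{S^\circ}$ for every $T$ whose size $j$ satisfies (5). For every $\lambda>0$,

$$
W_T-\lambda j<\theta\,(W_{S^\circ}-\lambda k)\le\max\{0,\ W_{S^\circ}-\lambda k\}.
$$

Either the empty set or $S^\circ$ is strictly better than $T$, so $T$ is never optimal. ∎
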